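\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,algorithmic,hyperref}

\def\grad{\nabla}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bu{\mathbf{u}}\def\bs{\mathbf{s}}\def\be{\mathbf{e}}
\def\bom{\boldsymbol{\omega}}
\def\cX{\mathcal{X}}\def\cO{\mathcal{O}}\def\cI{\mathcal{I}}
\def\mE{\mathbb{E}}\def\mR{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\fprod#1{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\err}{err}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}
\title{Oracle Complexity of Relatively Smooth Composition\\ with One Kernel per Inner Coordinate}
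\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f(g(\bx))$ when each of the $d$ coordinates of $g$ is smooth relative to its own kernel. The composition rules of Liu and Davanloo Tajbakhsh need a single kernel for $g$, and merging $d$ kernels can cost a factor $\sqrt d$. We determine when an algorithm has to pay this factor. Our oracles are exact, the dimension of $\bx$ is unrestricted, and all constants, including the Euclidean norm of the vector of kernels, are normalized to one. The error is an averaged first-order residual, which bounds the optimality gap if $f\circ g$ is convex.

For smooth $f$, the minimax error after $K$ calls is $\Theta(\log(1+\min\{d,K\})/K)$. A method that reweights the kernels attains this rate, and a nonconvex quadratic $f$ forces the logarithm. If $f$ is only smooth relative to a Lipschitz kernel, every randomized algorithm has worst-case error $\Omega(\sqrt{\min\{d,K\}}/K)$, even when $f$ is a known smoothed maximum and $f\circ g$ is convex. This is tight for $d\ge K$, and tight up to a logarithm for all $d$ when the curvature of the kernels is polynomial in $K$. Uniformly in $d$, the two classes therefore need $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ and $\Theta(\epsilon^{-2})$ calls.
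\end{abstract}

\textbf{keywords:} composition optimization, relative smoothness, lower bounds, Bregman methods

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}F(\bx)\triangleq f(g(\bx)),\qquad g=(g_1,\dots,g_d):\mR^n\to\mR^d,\quad f:\mR^d\to\mR,
\end{equation}
where $\cX$ is compact and convex. For a differentiable function or map $q$, write $D_q(\by,\bx)\triangleq q(\by)-q(\bx)-\grad q(\bx)^\intercal(\by-\bx)$.

Liu and Davanloo Tajbakhsh \cite{LT} replace Lipschitz continuity of the gradients in \eqref{eq:problem} by relative smoothness. They distinguish smooth of relative-smooth (SoR), relative-smooth of smooth (RoS) and relative-smooth of relative-smooth (RoR) compositions. In each case they start from one convex kernel $h_g$ with
\begin{equation}\label{eq:vector}
\norm{D_g(\by,\bx)}\le D_{h_g}(\by,\bx),\qquad \bx,\by\in\cX,
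\end{equation}
and build from it a kernel for $F$ \cite[Lemmas 2.2 and 3.1]{LT}.

What one usually knows, however, is a kernel $h_i\ge0$ for each coordinate $g_i$. Condition \eqref{eq:vector} is then met by $h_g=\sum_ih_i$, which is how it is verified in \cite[Lemma 4.2]{LT}. The size of the kernel matters: on a convex objective, the error bound of the Bregman gradient method is the Bregman distance to a solution divided by the number of steps \cite{BBT,LFN}. With $H\triangleq(h_1,\dots,h_d)$, the summed kernel equals $\norm{H}_1$. A linear outer function $\fprod{\bs,\cdot}$ with $\norm{\bs}_2\le1$ only needs $\sum_i|s_i|h_i\le\norm{H}_2$, which can be $\sqrt d$ times smaller. The loss cannot be avoided by a better choice of $h_g$.

\begin{example}[A layer of smoothed absolute values]\label{ex:layer}
Let $\cX$ be the unit ball of $\mR^d$ and $g_i(\bx)=h_i(\bx)=\sqrt{x_i^2+\gamma^2}-\gamma$ with $\gamma=1/(2\sqrt d)$. Then $\norm{H}_2\le1$ on $\cX$. If $h_g$ satisfies \eqref{eq:vector}, each $h_g-g_i$ is convex. Let $\by^i=(\xi_1,\dots,\xi_i,0,\dots,0)/\sqrt d$ with independent random signs $\xi_j$. Jensen's inequality gives $\mE h_g(\by^i)-\mE h_g(\by^{i-1})\ge\mE g_i(\by^i)\ge1/(2\sqrt d)$. Hence $h_g$ varies by at least $\sqrt d/2$ on $\cX$.
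\end{example}

We ask whether this factor belongs to the problem or only to the reduction to one kernel. The answer is different for SoR and for RoR.

\subsection{Related Work}
\textbf{Composition optimization.} The closest work is \cite{LT}, which gives stochastic algorithms with $\cO(\epsilon^{-1})$ iterations for all three classes. Its stationarity measures are defined through the kernel and tend to zero at every point when the kernel is multiplied by a large constant. They cannot compare kernels, so we use a kernel-independent measure. Our results concern the kernel construction of \cite{LT}; they neither contradict nor improve its sample bounds. Inequality \eqref{eq:vector} is the differentiable form of the definition of a delta-convex mapping, and composition rules for such mappings go back to \cite{VZ}. The prox-linear method for convex $f$ and smooth $g$ is analyzed in \cite{DP}. Zoll and Grimmer \cite{ZG} treat convex compositions whose coordinates have different degrees of Euclidean smoothness.

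\textbf{Complexity under relative smoothness.} For a single convex function, Dragomir et al.\ \cite{DTAB} show that the rate $1/K$ is optimal for methods that reach an adversarial kernel through Bregman operations. Aguirre and Ostrovskii \cite{AO} prove an $\Omega(1/K)$ bound for all deterministic methods with the entropy kernel. The lower bounds below hold for randomized methods that know the kernels completely, and they exceed $1/K$ by a factor that grows with $d$. Kernels that change with the iterate are studied, for example, in \cite{MO}, which proves convergence to critical points. We know of no earlier bounds that determine the dependence on $d$ or that separate SoR from RoR.

\subsection{Contributions}
The following statements refer to exact oracles, unit constants and the error of Definition~\ref{def:err}.
\begin{enumerate}
\item For SoR, the factor $\sqrt d$ can be reduced to $\log(1+\min\{d,K\})$ and no further (Theorems~\ref{thm:sor-up} and~\ref{thm:sor-low}). The lower bound uses a nonconvex objective.
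\item For RoR, every algorithm pays $\sqrt{\min\{d,K\}}$, already in the optimality gap of a convex objective (Theorem~\ref{thm:ror-low}). For $d\ge K$, the kernels are thus of no use in the worst case: projected gradient descent is optimal.
\item The composite kernel of \cite{LT}, with a larger constant in front of $h_g$, attains the RoR bound for $d<K$, up to a logarithm of $K$ and of the curvature of the kernels. For RoS it gives the rate $1/K$ up to the same logarithm (Theorem~\ref{thm:ror-up}). So a polynomial price in $d$ arises only when both levels are relatively smooth.
\item If all $g_i$ are convex and $f$ is known, convex, Lipschitz and nondecreasing, an optimality gap of $8/K$ is attainable for every $d$ (Proposition~\ref{prop:convex}).
\end{enumerate}

\subsection*{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\grad g\in\mR^{n\times d}$ for the Jacobian, and $F^*=\min_\cX F$. Absolute values, maxima and inequalities of vectors are entrywise. The symbols $\lesssim$, $\gtrsim$ and $\cO$ hide absolute constants. All functions are continuously differentiable.

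\begin{assumption}[One kernel per coordinate]\label{as:base}
The set $\cX$ lies in the unit ball, and for all $\bx,\by\in\cX$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\grad g(\bx)}\le1$ and $\norm{\grad f(g(\bx))}\le1$;
\item $|D_g(\by,\bx)|\le D_H(\by,\bx)$, where $H(\bx)\ge0$ and $\norm{H(\bx)}\le S$.
\end{enumerate}
\end{assumption}
Part (b) makes each $h_i$ convex on $\cX$. By (a), $F$ varies by at most $2$ on $\cX$, and $\norm{D_g(\by,\bx)}\le2\norm{\by-\bx}$. We repeatedly use the identity
\begin{equation}\label{eq:chain}
D_{f\circ g}(\by,\bx)=\fprod{\grad f(g(\bx)),D_g(\by,\bx)}+D_f(g(\by),g(\bx)).
\end{equation}

An algorithm knows $\cX$, all kernels and all constants, and it may be randomized. A \emph{call} at $\bx\in\cX$ returns $g(\bx)$, $\grad g(\bx)$ and $\grad f(g(\bx))$. Only calls are counted. In the lower bounds, the algorithm is also given $f$ in full.

\begin{definition}[Error]\label{def:err}
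The error of a random output $\hat\bx\in\cX$ is
$\err(\hat\bx)\triangleq\max_{\by\in\cX}\mE\fprod{\grad F(\hat\bx),\hat\bx-\by}$.
\end{definition}
This is the residual of an accuracy certificate \cite{NOR}, or of an expected variational inequality \cite{EVI}. A deterministic point has zero error exactly when it is stationary. If $F$ is convex, then $\mE F(\hat\bx)-F^*\le\err(\hat\bx)$. For nonconvex $F$ and random $\hat\bx$, small error is weaker than approximate stationarity of each realization.

Our first two algorithms cut the feasible set, as level methods do \cite{BN}. Given $\epsilon>0$ and points $\bx^t\in\cX$, put
\begin{equation}\label{eq:cuts}
\cX_1=\cX,\qquad\cX_{t+1}=\{\by\in\cX_t:\fprod{\grad F(\bx^t),\by-\bx^t}\le-\epsilon\}.
\end{equation}

\begin{lemma}[Stopping rule]\label{lem:stop}
If $\cX_{T+1}=\emptyset$, one can find without further calls a random $\hat\bx\in\{\bx^1,\dots,\bx^T\}$ with $\err(\hat\bx)\le\epsilon$.
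\end{lemma}
{\it Proof} Emptiness gives $\max_{\by\in\cX}\min_{t\le T}\fprod{\grad F(\bx^t),\bx^t-\by}\le\epsilon$. By the minimax theorem, some probability vector $\lambda$ satisfies $\max_{\by\in\cX}\sum_t\lambda_t\fprod{\grad F(\bx^t),\bx^t-\by}\le\epsilon$. Output $\bx^t$ with probability $\lambda_t$. \qed

\section{Smooth of Relative-smooth (SoR) Composition}
\begin{assumption}[SoR]\label{as:sor}
The gradient of $f$ is $L_f$-Lipschitz continuous, with $L_f>0$.
\end{assumption}
The \emph{unit SoR class} is defined by Assumptions~\ref{as:base} and~\ref{as:sor} with $S=L_f=1$.

\subsection{Proposed Algorithm for the SoR Composition}
By \eqref{eq:chain}, the kernel $h_i$ is needed at $\bx$ only with weight $|\partial_if(g(\bx))|$. Algorithm~\ref{alg:sor} gives $h_i$ the largest such weight seen so far. A running maximum is used in a similar way for diagonal step sizes in \cite{RKK}.

\begin{algorithm}[h]
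\caption{Reweighted kernel method (SoR)}\label{alg:sor}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$, $b>0$, $\bom^1=0\in\mR^d$
\FOR{$t=1,2,\dots$}
\STATE Set $\bx^t=\argmin_{\bx\in\cX_t}R_t(\bx)$, where $R_t(\bx)\triangleq\fprod{\bom^t,H(\bx)}+\frac b2\norm{\bx}^2$
\STATE Call the oracle at $\bx^t$; set $\bs^t=\grad f(g(\bx^t))$ and $\bom^{t+1}=\max\{\bom^t,|\bs^t|\}$
\STATE Form $\cX_{t+1}$ by \eqref{eq:cuts}; if it is empty, stop and apply Lemma~\ref{lem:stop}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The running maximum of arbitrary unit vectors can have norm $\sqrt d$. Here the sets $\cX_t$ shrink while the functions $R_t$ grow, and this limits the movement of $\bs^t$ on every time scale. The next lemma turns that into a bound on the weights. Its proof, in Appendix~\ref{pf:max}, is the classical Rademacher--Menshov argument. Throughout this section,
\[J\triangleq1+\lceil\log_2\min\{d,K\}\rceil.\]

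\begin{lemma}\label{lem:max}
Let $\bs^1,\dots,\bs^K\in\mR^d$ and $0\le v_1\le\dots\le v_K\le v$ satisfy $\norm{\bs^t-\bs^r}^2\le v_t-v_r$ for all $r<t$. Then $\norm{\max_t|\bs^t|}\le\norm{\bs^1}+J\sqrt v$.
\end{lemma}

\begin{theorem}[Upper bound for SoR]\label{thm:sor-up}
Let Assumptions~\ref{as:base} and~\ref{as:sor} hold, let $K\ge2$ and $b=L_f(5+JS)$, and let
\[\epsilon>\frac{2+2S+L_f(5+3JS)}{K-1}.\]
Then Algorithm~\ref{alg:sor} stops within $K$ calls, and $\err(\hat\bx)\le\epsilon$.
\end{theorem}
The proof is in Appendix~\ref{pf:sor-up}. Note that $J$ is multiplied by $L_f$, so the logarithm disappears for linear $f$.

\subsection{A Family of Hard Inner Functions}\label{sec:family}
Both lower bounds hide a path in a tree. Fix integers $m,\ell,N\ge1$ and $\gamma\in(0,1/16]$. Put $k=m\ell$ and split $\{1,\dots,k\}$ into the blocks $\cI_j=\{(j-1)\ell+1,\dots,j\ell\}$, $j=1,\dots,m$.

The nodes of the tree are the words $v$ of length $|v|\le k$ over $\{1,\dots,N\}$. A \emph{flow} is a family $p_v\ge0$ with $p_\emptyset=1$ and $p_v=\sum_{c=1}^Np_{vc}$ for $|v|<k$. Let
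\[\cX=\{(p_v/\sqrt k)_{v\ne\emptyset}:p\text{ is a flow}\}.\]
Each level carries total flow one, so $\cX$ lies in the unit ball. For a leaf $a=a_1\cdots a_k$, the linear functions $\sigma_t(\bx)=p_{a_1\cdots a_t}$ satisfy $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_k\ge0$ on $\cX$. Let $\bx^a\in\cX$ be the point where all of them equal one.

Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and define
\[\chi(z)=\vartheta(z/\gamma),\qquad\phi(z)=\int_0^z\chi,\qquad\beta(z)=\int_z^\infty(1-\chi),\qquad\psi(z)=z-\phi(z-\gamma).\]
The function $\phi$ is convex and vanishes for $z\le\gamma$. The function $\beta$ vanishes for $z\ge2\gamma$. The function $\psi$ is nondecreasing, with slope one for $z\le2\gamma$ and slope zero for $z\ge3\gamma$. For $z\ge0$,
\begin{equation}\label{eq:scalar}
z-2\gamma\le\phi(z)\le z,\qquad0\le\beta(z)\le2\gamma,\qquad0\le\psi(z)\le3\gamma.
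\end{equation}
Moreover, $z+\beta(z)=\phi(z)+\beta(0)$ for all $z$.

A \emph{$j$-th block function} is a constant plus a linear combination, with coefficients in $[-1,1]$, of
\begin{equation}\label{eq:atoms}
\phi(\sigma_{t-1}),\qquad\phi(\sigma_t),\qquad\chi(\sigma_{t-1})\psi(\sigma_t),\qquad\phi(\sigma_{t-1}-\sigma_t),\qquad t\in\cI_j.
\end{equation}
The constant and the coefficients do not depend on $a$. Thresholded and gated links of this kind are standard in lower bounds \cite{WS,CDHS}. They force the path to be found one letter at a time.

\begin{lemma}\label{lem:hide}
Let each coordinate of $g$ be a fixed multiple of a block function, let $f$ and the kernels be independent of $a$, and let $a$ be uniformly distributed. The output of any algorithm that makes $K<k$ calls satisfies $\mathbb P(\sigma_k(\hat\bx)\ge\gamma)\le k/(\gamma N)$.
\end{lemma}

Since the algorithm knows the kernels, they must serve all $N^k$ paths at once. Their size must nevertheless be independent of $N$ and $\gamma$.

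\begin{lemma}\label{lem:kernel}
There are $C^\infty$ functions $h_1,\dots,h_m$, independent of $a$, with $0\le h_j\lesssim m^{-1/2}$ and $D_{h_j}(\by,\bx)\lesssim(k/\gamma)\norm{\by-\bx}^2$ on $\cX$, that have the following property. If $G_j$ is a $j$-th block function for each $j$, then $g=(G_1,\dots,G_m)/(\ell\sqrt m)$ satisfies $|D_{g_j}|\le D_{h_j}$ and $\norm{\grad g}\lesssim1$ on $\cX$.
\end{lemma}
The two lemmas are proved in Appendices~\ref{pf:hide} and~\ref{pf:kernel}.

\begin{remark}\label{rem:scale}
It suffices to construct instances whose constants are at most an absolute $C\ge1$. Replacing $g$, $H$ and $f$ by $g/C$, $H/C$ and $f(C\,\cdot)/C^3$ makes the constants at most one and divides $F$ by $C^3$. The inner dimension can be raised by appending zero coordinates that $f$ ignores.
\end{remark}

\subsection{Lower Bound for the SoR Composition}
\begin{theorem}[Lower bound for SoR]\label{thm:sor-low}
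For all $d,K\ge1$ there is a finite family in the unit SoR class, with common $\cX$, common kernels and a common polynomial $f$ of degree at most two, such that every randomized algorithm with $K$ calls has
\[\err(\hat\bx)\gtrsim\frac{\log(1+\min\{d,K\})}{K}\]
on some member. The dimension $n$ depends on $K$, and $F$ need not be convex.
\end{theorem}
The proof is in Appendix~\ref{pf:sor-low}. It builds $f$ from the matrix $(1/(j-i))_{i\ne j}$, whose norm is bounded although its triangular part has logarithmic norm \cite{KP}. An algorithm that has found only an initial segment of the path meets just that triangular part.

\begin{corollary}
The minimax error of the unit SoR class after $K$ calls is $\Theta(\log(1+\min\{d,K\})/K)$. Uniformly in $d$, error $\epsilon$ takes $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ calls as $\epsilon\to0$.
\end{corollary}

\section{Relative-smooth of Relative-smooth (RoR) and\\ Relative-smooth of Smooth (RoS) Compositions}
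We keep the outer hypothesis of \cite[Assumption 3]{LT}, with unit constants.
\begin{assumption}[RoR]\label{as:ror}
There is a convex, $1$-Lipschitz function $h_f$ with $|D_f|\le D_{h_f}$ on $\mR^d$.
\end{assumption}
The \emph{unit RoR class} is defined by Assumptions~\ref{as:base} and~\ref{as:ror} with $S=1$.

\subsection{Proposed Algorithm for RoR (and RoS) Composition}
Let $h_g$ satisfy \eqref{eq:vector} and $0\le h_g\le S_g$ on $\cX$. In the unit RoR class we may take $h_g=\sum_ih_i$ and $S_g=\sqrt d$. In the RoS case, where $h_i=\frac{L_i}2\norm{\bx}^2$, we may take $h_g=\norm{H}$ and $S_g=1$. Put
\[h(\bx)\triangleq4h_g(\bx)+h_f(g(\bx)),\qquad
\tilde h_{\bz}(\bx)\triangleq4h_g(\bx)+h_f\big(g(\bz)+\grad g(\bz)^\intercal(\bx-\bz)\big)+D_{h_g}(\bx,\bz).\]
Apart from the constant $4$, these are the composite kernel and its linearized majorant from \cite[Lemmas 3.1 and 3.2]{LT}. The kernel $h$ involves the unknown map $g$, so Algorithm~\ref{alg:ror} minimizes it by an inner loop.

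\begin{algorithm}[h]
\caption{Composite kernel method (RoR and RoS)}\label{alg:ror}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$, integer $M\ge1$
\FOR{$t=1,2,\dots$}
\STATE Pick $\bz^0\in\cX_t$
\STATE For $i=0,\dots,M-1$, call the oracle at $\bz^i$ and choose $\bz^{i+1}\in\argmin_{\cX_t}\tilde h_{\bz^i}$
\STATE Call the oracle at $\bx^t=\bz^M$
\STATE Form $\cX_{t+1}$ by \eqref{eq:cuts}; if it is empty, stop and apply Lemma~\ref{lem:stop}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:kappa}
For some $\kappa\ge1$, we have $D_{h_g}(\by,\bx)\le\kappa\norm{\by-\bx}^2$ on $\cX$ and $D_{h_f}(\bu',\bu)\le\kappa\norm{\bu'-\bu}^2$ on $g(\cX)$.
\end{assumption}

\begin{theorem}[Upper bound for RoR and RoS]\label{thm:ror-up}
Let $h_g$ be as above, and let Assumptions~\ref{as:base}, \ref{as:ror} and~\ref{as:kappa} hold. For $\epsilon\in(0,1]$ and $M=\lceil2\log_2(80\kappa/\epsilon)\rceil$, Algorithm~\ref{alg:ror} achieves $\err(\hat\bx)\le\epsilon$ with at most
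\[(M+1)\Big(1+\frac{8(1+S_g)}{\epsilon}\Big)\]
calls.
\end{theorem}
The proof is in Appendix~\ref{pf:ror-up}. Hence $K$ calls give error $\cO(\sqrt d\log(2\kappa K)/K)$ for RoR and $\cO(\log(2\kappa K)/K)$ for RoS.

One can also ignore the kernels. Projected gradient descent with step $2/\sqrt K$ satisfies $\sum_{t\le K}\fprod{\grad F(\bx^t),\bx^t-\by}\le2\sqrt K$ for all $\by\in\cX$ \cite{Z}. A uniformly chosen iterate then has error at most $2/\sqrt K$.

\subsection{Lower Bound for the RoR Composition}
The better of these two methods is nearly optimal.

\begin{theorem}[Lower bound for RoR]\label{thm:ror-low}
For all $d,K\ge1$ there is a finite family in the unit RoR class, with common $\cX$, common kernels and a common convex nondecreasing $f=h_f$, such that every $F$ in the family is convex on $\cX$ and every randomized algorithm with $K$ calls has
\[\err(\hat\bx)\ge\mE F(\hat\bx)-F^*\gtrsim\frac{\sqrt{\min\{d,K\}}}{K}\]
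on some member. The dimension $n$ depends on $K$. All functions are $C^\infty$, and Assumption~\ref{as:kappa} holds for $h_g=\sum_ih_i$ with $\kappa\le C_0K^3$, where $C_0$ is absolute.
\end{theorem}
The proof is in Appendix~\ref{pf:ror-low}. The objective is a maximum of shifted convex pieces, in the manner of \cite{NY}. Because the oracle shows all pieces, including the inactive ones, each piece is flattened where it would reveal the path. This destroys the convexity of the pieces but does not change their maximum.

\begin{corollary}
For $d\ge K$, the minimax error of the unit RoR class is $\Theta(K^{-1/2})$. Uniformly in $d$, error $\epsilon$ thus takes $\Theta(\epsilon^{-2})$ calls. For $d<K$, the minimax error of the subclass with $\kappa\le C_0K^3$ lies between $\Omega(\sqrt d/K)$ and $\cO(\sqrt d\log K/K)$.
\end{corollary}

\begin{remark}
An exact oracle is a stochastic oracle with zero variance, so both lower bounds apply to stochastic algorithms. They also hold for $K$ rounds of $B$ simultaneous calls: a union bound multiplies the probability in Lemma~\ref{lem:hide} by $B$, and we multiply $N$ by $B$. Requiring strongly convex kernels changes nothing, since adding $\norm{\bx}^2/\sqrt d$ to each $h_i$ raises $S$ by at most one.
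\end{remark}

\subsection{RoR Composition with Convex Levels}
The nonconvex coordinates in Theorem~\ref{thm:ror-low} cannot be dispensed with.

\begin{proposition}\label{prop:convex}
Let Assumption~\ref{as:base} hold with $S=1$, and let each $g_i$ be convex on $\cX$. Let $f$ be known, convex, $1$-Lipschitz and nondecreasing in each argument. Then a deterministic algorithm finds, with $K$ calls, a point $\bar\bx$ with $F(\bar\bx)-F^*\le8/K$.
\end{proposition}
The algorithm and the proof are in Appendix~\ref{pf:convex}. The order $1/K$ is optimal, because for $d=1$ the instances of Theorem~\ref{thm:ror-low} have convex $g$ and linear $f$.

\section{Conclusions}
Adding the kernels of the inner coordinates costs a factor $\sqrt d$. With a smooth outer function, reweighting reduces the cost to a logarithm, which is necessary. With a relatively smooth outer function, no algorithm avoids the cost, except by discarding the kernels once $d$ exceeds $K$.

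Our upper bounds assume exact oracles, and our hard instances have dimension $\exp(\cO(K\log(2K)))$. We have not determined whether the SoR logarithm persists for convex $F$, whether the logarithm in Theorem~\ref{thm:ror-up} is needed, or the optimal rate for RoS.

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre, D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
\bibitem{BBT} H.~H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42 (2017).
\bibitem{BN} A. Ben-Tal, A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. 102 (2005).
\bibitem{CDHS} Y. Carmon, J.~C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program. 194 (2022).
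\bibitem{DP} D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program. 178 (2019).
\bibitem{KP} S. Kwapie\'n, A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. Studia Math. 34 (1970).
\bibitem{LT} Y. Liu, S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364.
\bibitem{LFN} H. Lu, R.~M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28 (2018).
\bibitem{MV} H.~L. Montgomery, R.~C. Vaughan. Hilbert's inequality. J. London Math. Soc. (2) 8 (1974).
\bibitem{MO} M.~C. Mukkamala, P. Ochs. Variable Bregman proximal gradient algorithms and applications. arXiv:2612.40860.
\bibitem{NOR} A. Nemirovski, S. Onn, U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010).
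\bibitem{NY} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
\bibitem{RKK} S.~J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR (2018).
\bibitem{VZ} L. Vesel\'y, L. Zaj\'{\i}\v{c}ek. Delta-convex mappings between Banach spaces and applications. Dissertationes Math. 289 (1989).
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).
\bibitem{EVI} B.~H. Zhang, I. Anagnostides, E. Tewolde, R.~E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML (2003).
\bibitem{ZG} A. Zoll, B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566.
\end{thebibliography}

\appendix
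\section{SoR Proofs}
\subsection{Proof of Lemma \ref{lem:max}}\label{pf:max}
We use nested partitions $\Pi_0,\dots,\Pi_{J-1}$ of $\{1,\dots,K\}$ into intervals. The partition $\Pi_0$ has one cell, and each cell splits into at most two cells at the next level. If $K\le d$, we halve by cardinality, so that $\Pi_{J-1}$ consists of singletons. If $K>d$, then $\Pi_j$ groups the indices $t$ by the dyadic subinterval of $[0,v]$ of length $2^{-j}v$ that contains $v_t$.

Let $\pi_j(t)$ be the first index in the cell of $\Pi_j$ containing $t$. Then
\[\bs^t=\bs^1+\sum_{j=1}^{J-1}\big(\bs^{\pi_j(t)}-\bs^{\pi_{j-1}(t)}\big)+\big(\bs^t-\bs^{\pi_{J-1}(t)}\big).\]
Fix $j$. As $t$ varies, each cell of $\Pi_{j-1}$ produces at most one nonzero $j$-th difference, and both of its indices lie in that cell. The squared norms of these differences therefore sum to at most $v$. So the entrywise maximum of their absolute values has norm at most $\sqrt v$.

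The last term vanishes if $K\le d$. Otherwise each of its entries is at most $\sqrt{2^{1-J}v}\le\sqrt{v/d}$ in absolute value, and its entrywise maximum again has norm at most $\sqrt v$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sor-up}}\label{pf:sor-up}
Suppose that $\cX_{K+1}\ne\emptyset$, so that $\bx^1,\dots,\bx^{K+1}$ are defined. Put $V_t=R_t(\bx^t)\ge0$, $V=V_{K+1}$ and $\delta_t=\norm{\bx^{t+1}-\bx^t}$. For $r<t$ we have $R_t\ge R_r$ on $\cX$ and $\bx^t\in\cX_r$. First-order optimality of $\bx^r$ gives
\begin{equation}\label{eq:V}
V_t-V_r\ge D_{R_r}(\bx^t,\bx^r)=\fprod{\bom^r,D_H(\bx^t,\bx^r)}+\tfrac b2\norm{\bx^t-\bx^r}^2.
\end{equation}
In particular, $\norm{\bs^t-\bs^r}^2\le(2L_f^2/b)(V_t-V_r)$. Lemma~\ref{lem:max} yields $\norm{\bom^{K+1}}\le1+JL_f\sqrt{2V/b}$. By Young's inequality,
\[V\le S\norm{\bom^{K+1}}+\frac b2\le S+\frac V2+\frac{(JSL_f)^2}b+\frac b2.\]
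Since $b\ge JSL_f$, it follows that $V\le2S+L_f(5+3JS)$.

For $2\le t\le K$, write $\bs^t=\bs^{t-1}+(\bs^t-\bs^{t-1})$ in \eqref{eq:chain}. We have $|\bs^{t-1}|\le\bom^t$, $\norm{\bs^t-\bs^{t-1}}\le L_f\delta_{t-1}$ and $\norm{D_g(\bx^{t+1},\bx^t)}\le2\delta_t$. Hence
\[D_F(\bx^{t+1},\bx^t)\le\fprod{\bom^t,D_H(\bx^{t+1},\bx^t)}+2L_f\delta_{t-1}\delta_t+\tfrac{L_f}2\delta_t^2.\]
Summing, and using $2\delta_{t-1}\delta_t\le\delta_{t-1}^2+\delta_t^2$, $b\ge5L_f$ and \eqref{eq:V}, we get $\sum_{t=2}^KD_F(\bx^{t+1},\bx^t)\le V$.

By \eqref{eq:cuts}, $F(\bx^{t+1})-F(\bx^t)\le-\epsilon+D_F(\bx^{t+1},\bx^t)$. Thus $(K-1)\epsilon\le2+V$, contrary to the choice of $\epsilon$. So the algorithm stops within $K$ calls, and Lemma~\ref{lem:stop} applies. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{pf:hide}
Let $\bx\in\cX$ and $\sigma_t(\bx)<\gamma$. Whatever the letters after $a_t$ are, we have $0\le\sigma_r(\bx)<\gamma$ for all $r\ge t$. So every function in \eqref{eq:atoms} that involves some $\sigma_r$ with $r>t$ vanishes in a neighborhood of $\bx$ in $\mR^n$. The answer of the oracle at $\bx$ is therefore determined by $a_1,\dots,a_t$.

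Fix the random seed of the algorithm. Let $\bx^1,\dots,\bx^K$ be its queries and $\bx^{K+1}=\hat\bx$. Let $A_t$ be the event that $\sigma_r(\bx^r)<\gamma$ for all $1\le r\le t$. By induction, the letters $a_1,\dots,a_{t-1}$ determine whether $A_{t-1}$ holds and, if it does, they determine $\bx^t$.

At most $1/\gamma$ nodes of level $t$ carry flow at least $\gamma$, and $a_t$ is uniform and independent of the earlier letters. Hence $\mathbb P(A_{t-1}\setminus A_t)\le1/(\gamma N)$. Sum over $t\le K+1\le k$ and use $\sigma_k\le\sigma_{K+1}$. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}\label{pf:kernel}
Dots denote derivatives along an arbitrary line segment in $\cX$, so that $\norm{\dot p}^2=k\norm{\dot\bx}^2$. By Taylor's formula, it is enough to compare second derivatives along such segments. The function $U_t=\sum_{|v|=t}(\sqrt{p_v^2+\gamma^2}-\gamma)$ satisfies
\begin{equation}\label{eq:U}
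0\le U_t\le1,\qquad\frac1\gamma\sum_{|v|=t,\ p_v\le4\gamma}\dot p_v^2\ \lesssim\ \ddot U_t\ \le\ \frac{\norm{\dot p}^2}\gamma.
\end{equation}
For $1\le t\le k$ and a large absolute constant $C$, define
\[E_t=C(U_{t-1}+U_t)+\sum_{|v|=t-1}\sum_{c=1}^N\chi(p_{vc})\,\beta(p_v-p_{vc}).\]

Consider one summand, and write $z=p_{vc}$ and $r=p_v-p_{vc}\ge0$. The summand lies in $[0,2\gamma]$ and vanishes for $z\le\gamma$, so it is at most $2z$. Hence $0\le E_t\lesssim1$. Since $\beta''=\phi''$, its second derivative is
\[\chi(z)\phi''(r)\dot r^2+\big[2\chi'(z)\beta'(r)\dot z\dot r+\chi''(z)\beta(r)\dot z^2\big].\]
Each term is $\cO((\dot p_v^2+\dot z^2)/\gamma)$ and vanishes unless $z>\gamma$ and $r<2\gamma$. At most two children of each $v$ meet these conditions. Thus $\ddot E_t\lesssim\norm{\dot p}^2/\gamma$.

The first term is nonnegative. The bracket vanishes unless also $z<2\gamma$, in which case $z\le p_v<4\gamma$. By \eqref{eq:U}, the absolute values of all brackets sum to $\cO(\ddot U_{t-1}+\ddot U_t)$. Keeping only the first term that belongs to the path $a$, we obtain for large $C$
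\begin{equation}\label{eq:E}
\ddot E_t\ge\tfrac C2(\ddot U_{t-1}+\ddot U_t)+\chi(\sigma_t)\,\phi''(\sigma_{t-1}-\sigma_t)(\dot\sigma_{t-1}-\dot\sigma_t)^2.
\end{equation}

We claim that each function $q$ in \eqref{eq:atoms} satisfies $|\ddot q|\le\ddot E_t$. For the first three, every nonzero term of $\ddot q$ has the form $\cO(1/\gamma)\,\dot\sigma_i\dot\sigma_{i'}$, where $i,i'\in\{t-1,t\}$ and $\sigma_i,\sigma_{i'}\le3\gamma$. Such terms are covered by \eqref{eq:U} and \eqref{eq:E}. For the fourth, $\chi(\sigma_t)\ddot q$ is the last term of \eqref{eq:E}. The remainder $(1-\chi(\sigma_t))\ddot q$ vanishes unless $\sigma_t\le\sigma_{t-1}<4\gamma$, so it is covered by \eqref{eq:U} too. This proves the claim for large $C$, and $h_j=\frac4{\ell\sqrt m}\sum_{t\in\cI_j}E_t$ has the stated properties.

Finally, $G_j$ depends only on the $\ell+1$ variables $\sigma_{(j-1)\ell},\dots,\sigma_{j\ell}$, with partial derivatives $\cO(1)$ on $\cX$. Each variable occurs in at most two blocks. By Cauchy--Schwarz, $\sum_j\dot G_j^2\lesssim\ell\norm{\dot p}^2=\ell^2m\norm{\dot\bx}^2$. This holds for every direction $\dot\bx\in\mR^n$, so $\norm{\grad g}\lesssim1$. \qed

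\subsection{Proof of Theorem \ref{thm:sor-low}}\label{pf:sor-low}
For $d=1$, use the family of Appendix~\ref{pf:ror-low}, whose outer function is then linear. For $d\ge2$, take $m=\min\{\lfloor d/2\rfloor,K\}$ and $\ell=\lceil(K+1)/m\rceil$, so that $K<k\le2K$.

\emph{The instance.} Let $g=(P_1,\dots,P_m,Q_1,\dots,Q_m)/\sqrt m$, where
\[P_j=\frac1\ell\sum_{t\in\cI_j}\phi(\sigma_t)\in[0,1],\qquad Q_j=\frac1\ell\sum_{t\in\cI_j}\chi(\sigma_{t-1})\psi(\sigma_t)\in[0,3\gamma].\]
Lemma~\ref{lem:kernel}, applied to each half of $g$, gives $\norm{\grad g}\lesssim1$ and $S\lesssim1$. For $\bu,\bu'\in\mR^m$, set $u_i=m^{-1/2}$ for $-m<i\le0$ and
\[f(\bu,\bu')=-\frac1{\sqrt m}\sum_{j=1}^mu_j-\sum_{j=1}^mu'_j\sum_{-m<i\le m,\ i\ne j}\frac{u_i}{j-i}.\]
Hilbert's inequality \cite{MV} says that the matrix with entries $1/(j-i)$ off the diagonal and zeros on it has norm at most $\pi$ on $\ell^2(\mathbb Z)$. Hence $\grad f$ is $\pi$-Lipschitz, and $\norm{\grad f}\lesssim1$ on $g(\cX)$, which lies in the ball of radius two. With $P_i=1$ for $i\le0$,
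\[F=-\frac1m\sum_{j=1}^m(P_j+Q_jY_j),\qquad Y_j=\sum_{-m<i\le m,\ i\ne j}\frac{P_i}{j-i}.\]

\emph{The slope towards $\bx^a$.} Fix $\bx\in\cX$ with $\sigma_k<\gamma$, and let dots denote derivatives in the direction $\bx^a-\bx$. Then $\dot\sigma_t=1-\sigma_t\in[0,1]$. It follows that $0\le\dot P_j\le1$, $0\le\dot Q_j\lesssim1$ and $|Q_j\dot Y_j|\le3m\gamma$.

Put $Y_j^-=\sum_{-m<i<j}P_i/(j-i)\in[0,2m]$. If $\dot Q_j\ne0$, then $\sigma_t\le3\gamma$ for some $t\in\cI_j$. In that case $P_i\le3\gamma$ for all $i>j$, so $Y_j\ge Y_j^--3m\gamma$. Therefore
\begin{equation}\label{eq:slope}
\fprod{\grad F(\bx),\bx-\bx^a}=-\dot F\ge\frac1m\sum_{j=1}^m\big(\dot P_j+\dot Q_jY_j^-\big)-\cO(m\gamma),
\end{equation}
and all terms in the sum are nonnegative.

Let $\tau\ge1$ be the first index with $\sigma_\tau\le2\gamma$, let $\cI_j$ be its block, and put $W=\frac1\ell\sum_{t<\tau}(1-\sigma_t)$. Since $\chi(\sigma_t)=1$ for $t<\tau$ and $\psi'(\sigma_\tau)=1$,
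\[\sum_{i=1}^m\dot P_i\ge W,\qquad\dot Q_j\ge\frac{1-2\gamma}\ell.\]
By \eqref{eq:scalar}, $\sum_{i<j}(1-P_i)\le W+2m\gamma$. Consequently,
\[Y_j^-\ge\sum_{r=1}^m\frac1r-\sum_{i<j}(1-P_i)\ge\log(1+m)-W-2m\gamma.\]
Substituting in \eqref{eq:slope} gives
\[\fprod{\grad F(\bx),\bx-\bx^a}\ge\frac1m\Big(W+\frac{\log(1+m)-W}\ell\Big)-\cO(m\gamma)\ge\frac{\log(1+m)}k-\cO(m\gamma).\]
Choose $\gamma=c/k^2$ with a small absolute $c>0$. The right side is then at least $\log(1+m)/(2k)$.

\emph{Conclusion.} Take $N=\lceil20k^2/\gamma\rceil$ and a uniform leaf $a$. By Lemma~\ref{lem:hide}, $\sigma_k(\hat\bx)<\gamma$ except with probability at most $1/(20k)$. On the exceptional event, $\fprod{\grad F(\hat\bx),\hat\bx-\bx^a}\ge-C_1$ for an absolute $C_1\ge1$. Multiplying $N$ by $\lceil C_1\rceil$, we obtain
\[\mE\fprod{\grad F(\hat\bx),\hat\bx-\bx^a}\ge\frac{19}{20}\cdot\frac{\log(1+m)}{2k}-\frac1{20k}\ge\frac{\log(1+m)}{8K}.\]
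Some leaf attains at least this average. Remark~\ref{rem:scale} completes the proof. \qed

\section{RoR Proofs}
\subsection{Proof of Theorem \ref{thm:ror-up}}\label{pf:ror-up}
Apply \eqref{eq:chain} to $f$ and to $h_f$. For $\bx,\by\in\cX$, this gives
\begin{equation}\label{eq:h}
|D_F(\by,\bx)|\le3D_{h_g}(\by,\bx)+D_{h_f}(g(\by),g(\bx))\le D_h(\by,\bx)\le6\kappa\norm{\by-\bx}^2.
\end{equation}

\emph{Inner loop.} Since $h_f$ is $1$-Lipschitz, \eqref{eq:vector} gives $h\le\tilde h_{\bz}\le h+2D_{h_g}(\cdot,\bz)$ on $\cX$. Also, $\tilde h_{\bz}-5h_g$ is convex. Let $\bz^*$ minimize $h$ on $\cX_t$. By the optimality of $\bz^{i+1}$,
\[h(\bz^{i+1})+5D_{h_g}(\bz^*,\bz^{i+1})\le\tilde h_{\bz^i}(\bz^*)\le h(\bz^*)+2D_{h_g}(\bz^*,\bz^i).\]
Hence $D_{h_g}(\bz^*,\bz^i)\le4\kappa2^{-i}$, and $h(\bx^t)-h(\bz^*)\le16\kappa\alpha^2$ with $\alpha=2^{-M/2}$. For $\by\in\cX_t$, \eqref{eq:h} now yields
\[-16\kappa\alpha^2\le h(\bx^t+\alpha(\by-\bx^t))-h(\bx^t)\le\alpha\fprod{\grad h(\bx^t),\by-\bx^t}+24\kappa\alpha^2.\]
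So $\fprod{\grad h(\bx^t),\by-\bx^t}\ge-40\kappa\alpha\ge-\epsilon/2$.

\emph{Outer loop.} Suppose that $\cX_{T+1}\ne\emptyset$. For $t\le T$, combine \eqref{eq:cuts}, \eqref{eq:h} and the last inequality with $\by=\bx^{t+1}$:
\[F(\bx^{t+1})-F(\bx^t)\le-\epsilon+D_h(\bx^{t+1},\bx^t)\le-\frac\epsilon2+h(\bx^{t+1})-h(\bx^t).\]
On $\cX$, the function $F$ varies by at most $2$ and $h$ by at most $4S_g+2$. Summation gives $T\le8(1+S_g)/\epsilon$. Thus there are at most $1+8(1+S_g)/\epsilon$ outer iterations, each with $M+1$ calls. Lemma~\ref{lem:stop} bounds the error. \qed

\subsection{Proof of Theorem \ref{thm:ror-low}}\label{pf:ror-low}
In Section~\ref{sec:family}, take $m=\min\{d,K\}$, $\ell=\lceil(K+1)/m\rceil$, $\gamma=1/(16k)$ and $N=32k^2$. Again $K<k\le2K$.

\emph{The instance.} For $j=1,\dots,m$, let
\[\widehat G_j=1-\sigma_{(j-1)\ell}+\sum_{t\in\cI_j}\phi(\sigma_{t-1}-\sigma_t)-5j\ell\gamma,\qquad G_j=\widehat G_j-\beta(\sigma_{(j-1)\ell}).\]
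Each $\widehat G_j$ is convex. Each $G_j$ is a $j$-th block function, because $z+\beta(z)=\phi(z)+\beta(0)$. Put $g=(G_1,\dots,G_m)/(\ell\sqrt m)$. Lemma~\ref{lem:kernel} gives $\norm{\grad g}\lesssim1$, $S\lesssim1$ and $\sum_jD_{h_j}(\by,\bx)\lesssim k^3\norm{\by-\bx}^2$.

Let $\zeta_1,\dots,\zeta_m$ be independent, with a fixed even $C^\infty$ density supported in $[-1/2,1/2]$, and define
\[f(\bu)=h_f(\bu)=\mE\max_j\big(u_j+\gamma\zeta_j/\sqrt m\big).\]
This function is $C^\infty$, convex, nondecreasing and $1$-Lipschitz, so Assumption~\ref{as:ror} holds. For $m=1$ it is the identity. Moving one derivative onto the density shows that each entry of $\grad^2f$ is $\cO(\sqrt m/\gamma)$. Thus $\norm{\grad^2f}\lesssim k^3$, and Assumption~\ref{as:kappa} holds with $\kappa\lesssim K^3$.

\emph{Convexity of $F$.} By \eqref{eq:scalar} and telescoping, on $\cX$ we have
\begin{equation}\label{eq:G}
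1-\sigma_{j\ell}-(5j+2)\ell\gamma\le\widehat G_j\le1-\sigma_{j\ell}-5j\ell\gamma.
\end{equation}
Suppose that $G_j\ne\widehat G_j$ at some $\bx\in\cX$. Then $\sigma_{(j-1)\ell}<2\gamma$. Let $i$ be the least index with $\sigma_{i\ell}<2\gamma$, so that $1\le i<j$ and $G_i=\widehat G_i$. By \eqref{eq:G},
\[G_i=\widehat G_i\ge1-(5i+4)\ell\gamma\ge\widehat G_j+\ell\gamma\ge G_j+\ell\gamma.\]
As $|\zeta_i-\zeta_j|\le1$, every such index $j$ can be deleted from both $\max_j(G_j+\ell\gamma\zeta_j)$ and $\max_j(\widehat G_j+\ell\gamma\zeta_j)$ without changing their values. Consequently,
\[F=\frac1{\ell\sqrt m}\,\mE\max_j\big(\widehat G_j+\ell\gamma\zeta_j\big)\quad\text{on }\cX,\]
and this function is convex.

\emph{The gap.} At $\bx^a$ we have $\widehat G_j=-5j\ell\gamma$, so $F^*\le0$. If $\sigma_k(\bx)<\gamma$, then $\mE\zeta_m=0$ and \eqref{eq:G} give
\[\ell\sqrt m\,F(\bx)\ge\widehat G_m(\bx)\ge1-8k\gamma=\tfrac12.\]
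By Lemma~\ref{lem:hide}, for a uniform leaf the output has $\sigma_k(\hat\bx)<\gamma$ with probability at least $1/2$. So for some leaf,
\[\mE F(\hat\bx)-F^*\ge\frac1{4\ell\sqrt m}=\frac{\sqrt m}{4k}\ge\frac{\sqrt m}{8K}.\]
Remark~\ref{rem:scale}, with $h_f$ rescaled together with $f$, completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:convex}}\label{pf:convex}
Write $l_t(\bx)=g(\bx^t)+\grad g(\bx^t)^\intercal(\bx-\bx^t)$, $\be^t=D_g(\bx^{t+1},\bx^t)$ and $\delta_t=\norm{\bx^{t+1}-\bx^t}$. For $t=1,\dots,K+1$, the algorithm takes
\[\bx^t=\argmin_{\bx\in\cX}\ \sum_{r<t}f(l_r(\bx))+\fprod{\bom^t,H(\bx)}+6\norm{\bx}^2,\qquad\bom^t=\sum_{r\le t-2}\be^r.\]
This uses only the calls at $\bx^1,\dots,\bx^{t-1}$. The output is $\bar\bx=\frac1K\sum_{t=1}^K\bx^{t+1}$.

Let $V_t$ be the minimum value above, and put $\be=\sum_{t=1}^K\be^t$. We have $0\le\be^t\le D_H(\bx^{t+1},\bx^t)$, so the weights increase. As in \eqref{eq:V},
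\[V_{t+1}-V_t\ge f(l_t(\bx^{t+1}))+\fprod{\bom^t,\be^t}+6\delta_t^2.\]
Clearly $V_1\ge0$. Since $l_t\le g$ and $f$ is nondecreasing, evaluation at a minimizer of $F$ gives $V_{K+1}\le KF^*+\norm{\be}+6$. With $\be^0=0$ and $\norm{\be^t}\le2\delta_t$,
\[\tfrac12\norm{\be}^2=\sum_{t=1}^K\Big(\fprod{\bom^t,\be^t}+\fprod{\be^{t-1},\be^t}+\tfrac12\norm{\be^t}^2\Big)\le\sum_{t=1}^K\big(\fprod{\bom^t,\be^t}+6\delta_t^2\big).\]
Together these give $\sum_tf(l_t(\bx^{t+1}))\le KF^*+\norm{\be}+6-\frac12\norm{\be}^2$.

By convexity of the $g_i$, we have $g(\bar\bx)\le\frac1K\sum_tl_t(\bx^{t+1})+\be/K$. Since $f$ is nondecreasing, $1$-Lipschitz and convex,
\[F(\bar\bx)-F^*\le\frac{2\norm{\be}-\frac12\norm{\be}^2+6}K\le\frac8K.\]
\qed

\end{document}
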